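# Adaptation to an unknown censoring distribution for every model and every loss

Claude

*Autonomous unpublished manuscript*

**Abstract** Take any statistical problem about a lifetime and its covariates, observed under independent right censoring, and an oracle who knows the censoring distribution and uses a minimax procedure on $n$ observations. By random selection in a collection of artificial life tests, we build one procedure whose risk with $(1+\varepsilon)n+O(1)$ observations is within a constant factor of the oracle's, simultaneously for all censoring distributions. The factor depends only on $\varepsilon$. No smoothness, no bound on the loss and no lower bound on the probability of being at risk are needed. When this probability is bounded below, the factor tends to $1+\varepsilon$, so exact minimax constants are preserved, in particular in hazard rate estimation. With equal sample sizes, by contrast, knowing the censoring distribution can be worth an arbitrarily large factor.

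**Keywords** Censoring · Hazard · Adaptivity · Minimax risk · Comparison of experiments

## 1 Introduction

A lifetime recorded in a clinical or industrial study is often right censored: the subject drops out, or the study ends, before the event occurs. Let $X_i$ be the lifetime of subject $i$, $Z_i$ a covariate (possibly absent), and $C_i$ a censoring time independent of $(X_i,Z_i)$. The data are the records $(T_i,\delta_i,Z_i)$, where

$$T_i=\min(X_i,C_i),\qquad \delta_i=\mathbb 1_{\{X_i\le C_i\}}.\tag{1}$$

The distribution $G$ of the $C_i$ determines how much can be learnt at each age, and it is unknown. Whether this ignorance has a cost is a question that comes back with every new problem. It has received two kinds of answers.

One may estimate $G$, or a quantity which involves it, and plug in the result. This is the principle of ratio estimators of the hazard rate (Antoniadis et al. 1999; Brunel and Comte 2005) and of inverse probability weighting in regression (see Ausset et al. 2022). The risk bounds then involve the regularity of $G$, or a remainder due to its estimation.

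One may also avoid $G$. Plancade (2010) estimates the hazard rate with a least-squares contrast in which the number at risk acts as a random design, on an interval $[0,a]$ such that $\mathbb P(T\ge a)>0$. In her oracle inequality the noise of the design contributes only $O(1/n)$, whatever the dimension of the model (her Lemma 6.1). Similar contrasts handle covariates (Comte et al. 2011) and non compact supports (Brunel and Comte 2021). Baraud and Birgé (2009) and Sart (2021) treat losses of Hellinger type under weak assumptions. Exact asymptotic optimality is known for the Kaplan–Meier estimator (Wellner 1982) and for hazard rates in Sobolev classes (Efromovich 2016).

Each of these results concerns a particular loss and a particular kind of model. General comparisons of censored experiments (Hollander et al. 1985; Goel 1988) deal with known censoring distributions. The factorisation of the likelihood shows that Bayes procedures do not involve $G$, but it does not settle the minimax question: the least favourable prior depends on $G$, and $G$ cannot be estimated where few subjects are at risk.

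This paper answers the question for all problems at once. Let $R_n(G)$ be the minimax risk with $n$ observations when $G$ is known. We show that one procedure, based on $(1+\varepsilon)n+K$ observations, has risk at most

$$\bigl(1+\varepsilon+Ke^{-n\bar F_0/K}\bigr)R_n(G)$$

for every $G$, up to an arbitrarily small additive term. Here $\bar F_0\ge0$ is the probability of being at risk at the end of the study, and $K$ depends on $\varepsilon$ alone. We also show that no such bound holds with $n$ observations on both sides.

The proof never computes $R_n(G)$. It uses an artificial life test, free of $G$, which can be simulated from the data and from which the oracle's sample can be simulated in turn. Both simulations work on the product of an event about lifetimes and an event about censoring. The probability of the second event is unknown and may be tiny, but it cancels.

Several tools are borrowed. The exchangeability of survivors underlies the redistribution to the right of Efron (1967). We use the thinning of Lewis and Shedler (1979), and our life tests are progressively censored in the sense of Cohen (1963). Product events play the role that rectangles play in communication complexity (Yao 1979). The counterexample adapts the halving adversary of Azar et al. (1995) for on-line load balancing.

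Section 2 sets up the framework and the collection of models. Section 3 contains the procedure and the main theorem. Section 4 treats losses which depend on $G$, such as Plancade's. Section 5 gives an application to testing and the counterexample. Sections 6 and 7 contain the proofs, and Sect. 8 the technical lemmas.

## 2 Framework, assumptions and notations

### 2.1 Framework

A *unit* is a pair $\xi=(X,Z)$, with $X\in[0,\infty)$ and $Z$ in a standard Borel space. Its law $P$ belongs to a class $\mathcal P$. The study ends at a known time $a\in(0,\infty]$, and $C\in[0,a]$ is independent of $\xi$, with law $G$. We write $\mathbb E^n_{P,G}$ for the expectation under $n$ i.i.d. records (1).

A *problem* consists of $\mathcal P$, a measurable space $\Theta$ of decisions, and a loss $\ell(P,\theta)\in[0,\infty]$ which is measurable in $\theta$. Procedures may be randomised. The oracle's risk is

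$$R_n(G)=\inf_{\tilde\theta}\ \sup_{P\in\mathcal P}\ \mathbb E^n_{P,G}\,\ell(P,\tilde\theta).\tag{2}$$

Our only assumption serves to keep the collection of models countable.

$\mathbf A_{\rm frame}$: There is a known countable set $\mathbb A\ni a$ which contains the atoms of $X$ under every $P\in\mathcal P$.

We denote by $\mathcal G$ the set of all laws on $[0,a]$ whose atoms lie in $\mathbb A$. This covers continuous, discrete and mixed data. We set

$$\bar F_0=\bar F_0(P,G)=P(X>a)\,G(\{a\}),$$

which may be zero, and is zero when $a=\infty$.

### 2.2 Notations

We first remove ties. Choose summable weights $p_t>0$ for $t\in\mathbb A$, put $p_t=0$ elsewhere, and let $\varphi(t)=\arctan t+\sum_{s<t}p_s$ and $a^*=\varphi(a)+p_a$. With independent uniform variables $\omega_1,\omega_2$ on $(0,1)$, put

$$X^*=\varphi(X)+\tfrac12p_X\omega_1,\qquad C^*=\begin{cases}\varphi(C)+\frac12p_C(1+\omega_2)&\text{if }C<a,\\ a^*&\text{if }C=a.\end{cases}$$

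Then $X^*\le C^*$ if and only if $X\le C$. The new record is obtained from the old one by a randomisation which does not depend on $(P,G)$, and the old record is a function of the new one. So $R_n(G)$ is unchanged, and so is $\bar F_0$.

In the construction and in the proof of Theorem 1 we therefore assume that $a<\infty$, that $X$ has no atom, and that $G$ has no atom in $[0,a)$. Almost surely, the observed times below $a$ are then distinct, positive and irrational. We ignore the exceptional null sets.

A *list* is a family of records in chronological order, simultaneous records being put in random order. For a list $S$ of $|S|$ records, let $Y_S(t)$ be the number of records with $T>t$ if $t<a$, and let $Y_S(a)=Y_S(a-)$. Put

$$y_S=\frac{Y_S}{|S|},\qquad s_S(t)=\prod_{T_i\le t,\ \delta_i=1}\Bigl(1-\frac1{Y_S(T_i-)}\Bigr),\qquad g_S(t)=\prod_{T_i\le t,\ T_i<a,\ \delta_i=0}\Bigl(1-\frac1{Y_S(T_i-)}\Bigr).$$

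The last two functions are the Kaplan–Meier estimators for $X$ and $C$, and $s_Sg_S=y_S$.

We write $u\approx_\eta v$ if $e^{-\eta}v\le u\le e^\eta v$, and we use the convention $0\cdot\infty=0$. Given $\varepsilon\in(0,1]$, let

$$\eta=\varepsilon/50,\qquad k=\lceil288\,\eta^{-4}\rceil,\qquad b=1+4k/\eta^2 .$$

The construction is described for $n>b$, with

$$n_1=\lceil\eta n\rceil,\qquad M=\lceil e^{6\eta}n\rceil,\qquad n_2=\lceil e^{18\eta}n\rceil,\qquad N=n_1+n_2 .$$

Since $\eta n>k$,

$$k<n_1\le n/25,\qquad M\le e^{7\eta}n,\qquad n_2\le e^{19\eta}n,\qquad N\le(1+\varepsilon)n.\tag{3}$$

### 2.3 Withdrawal rules

Consider finitely many units with labels $1,2,\dots$, each followed from time 0 until it dies or is withdrawn. A *withdrawal rule* may use a random element $\omega$ independent of the units. Given $\omega$, it acts at finitely many fixed times, and nobody is followed after the last one. The number of units withdrawn at time $t$ depends only on $\omega$ and on the times of the deaths observed up to $t$. Their identity may also depend on the labels of these deaths. The *outcome* is the list of records, without the labels.

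A rule is *ordered* if it always withdraws the followed units with the largest labels. Every rule has an ordered version, which withdraws the same numbers. Under an ordered rule, the followed units are the living units with the smallest labels. This gives the following property.

**Nesting.** Let two ordered rules act on initial segments of the same sequence of units, and follow $Y(t)$ and $V(t)$ units respectively. Then the second rule can be run from its own $\omega$ and the labelled outcome of the first, up to and including the first time at which $V>Y$.

When a rule ends by withdrawing everybody at a fixed time, this last withdrawal is not counted in $Y$ or $V$.

To *relabel* a list of $j$ records is to hand out the labels $1,\dots,j$ in the order of the list. A death receives a label drawn uniformly among the unused ones, and a censored record receives the largest unused label.

**Lemma 2.1** *Apply a withdrawal rule to i.i.d. units with law $P$, and relabel the outcome. Let $\xi'_i$ be the unit whose record receives label $i$. Then the $\xi'_i$ are i.i.d. with law $P$ and independent of $\omega$. The relabelled list is the labelled outcome of the ordered version of the rule applied to $(\xi_i')$.*

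Random censoring is itself a withdrawal rule. Let $\Gamma(t)=-\ln G((t,a])$, and let $\Pi$ be a Poisson process on $\{t<a:\Gamma(t)<\infty\}\times(0,N]$ with intensity $d\Gamma(t)\,du$. The ordered rule $W_G$ withdraws one unit at each point $(t,u)$ of $\Pi$ such that $u$ is at most the number of units followed just before $t$. It withdraws everybody at time $a$. If $\Pi$ is infinite, nobody is left after its $N$-th point with $u\le1$, so only finitely many times matter.

**Lemma 2.2** *Let $S$ be the list of $j\le N$ i.i.d. records under $(P,G)$. Relabel it, and give each censored record with $T<a$ an independent level, uniform on $(0,Y_S(T-)]$. The result has the law of the labelled outcome of $W_G$ on $j$ i.i.d. units independent of $\Pi$, where each withdrawal before $a$ is marked by the coordinate $u$ of the point which caused it.*

Both lemmas are proved in Sect. 8.

### 2.4 Collection of models

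A *model* is a sequence $\tau=(q_i,d_i)_{i\le r}$, where $0\le r\le n_1-k$, the $q_i$ are rationals with $0<q_1<\dots<q_r<a$, and $d_i\in\{0,1\}$. There are countably many models. The *end* of $\tau$ is $\sigma=q_r$ if $r=n_1-k$, and $\sigma=a$ otherwise. On $[0,\sigma]$ we define

$$y(t)=\prod_{q_i\le t}\frac{n_1-i}{n_1-i+1},\qquad g(t)=\prod_{q_i\le t,\ d_i=0}\frac{n_1-i}{n_1-i+1},\qquad w(t)=e^{15\eta}\,n\,y(t).$$

Thus $y$ is a candidate for the proportion at risk, and $g$ for the survival function of $C$. We have $y\ge k/n_1$, so $ny\ge25k$. If $\sigma<a$, then $y(\sigma)=k/n_1$.

## 3 Estimators

Section 3.1 attaches a life test and an estimator to each model. Section 3.2 selects a model and extracts its life test from the data.

### 3.1 Non adaptive estimator

The ordered rule $W_\tau$ starts with $M$ units. Let $U(t)$ be the number that it follows, and let

$$s_U(t)=\prod_{\text{observed deaths at }x\le t}\Bigl(1-\frac1{U(x-)}\Bigr),\qquad h(t)=M\,s_U(t)\,g(t).$$

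At each jump time $t$ of $g$, the rule withdraws units until $\lceil h(t)\rceil$ remain. It withdraws everybody at $\sigma$. A death multiplies $U$ and $h$ by the same factor in $[0,1]$, so

$$h\le U<h+1\quad\text{on }[0,\sigma].\tag{4}$$

Let $O$ be the outcome of $W_\tau$ on i.i.d. units with law $P$. Its law does not involve $G$. We define an event for $O$ and an event for $\Pi$:

$$\mathcal A_\tau=\{U\approx_{8\eta}My\text{ on }[0,\sigma]\},\qquad\mathcal B_\tau=\{g_\Pi\approx_{4\eta}g\text{ on }[0,\sigma]\},$$

where

$$g_\Pi(t)=\prod_{(x,u)\in\Pi,\ x\le t,\ u\le w(x)}\Bigl(1-\frac1{w(x)}\Bigr).$$

By (3), at any time $t\le\sigma$,

$$U\approx_{8\eta}My\quad\Longrightarrow\quad e^{-17\eta}w\le U\le w.\tag{5}$$

The minimax risk of the life test, restricted to $\mathcal A_\tau$, is

$$\rho_\tau=\inf_{\theta'}\ \sup_{P\in\mathcal P}\ \mathbb E_P\bigl[\ell(P,\theta'(O))\,\mathbb 1_{\mathcal A_\tau}\bigr].\tag{6}$$

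Given a tolerance $\zeta>0$, let $\hat\theta_\tau$ be a procedure whose supremum in (6) is at most $\rho_\tau+\zeta/2$.

### 3.2 Adaptive estimator

An *attempt* consists of three steps.

1. Split the $N$ records at random into a pilot list $S$ of size $n_1$ and a main list $Q$ of size $n_2$. Let $t_1<\dots<t_r$ be the pilot times below $a$, keeping only the first $n_1-k$ if there are more, and let $t_0=0$. Let $q_i$ be the first rational of $(t_{i-1},t_i)$ in a fixed enumeration, and let $d_i$ be the indicator $\delta$ of the record at $t_i$. This defines a model $\tau$.

2. Relabel $Q$ and draw its levels. By Lemma 2.2, we may regard the result as the outcome of $W_G$ on units $\xi'_1,\dots,\xi'_{n_2}$ with a process $\Pi$. Let $O$ be the outcome of $W_\tau$ on $\xi'_1,\dots,\xi'_M$.

3. Accept the attempt if $w\le Y_Q$ on $[0,\sigma]$ and both $\mathcal A_\tau$ and $\mathcal B_\tau$ occur.

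Step 3 requires neither $G$ nor any unobserved quantity. Indeed, suppose that $w\le Y_Q$ on $[0,\sigma]$. Every point of $\Pi$ which enters $g_\Pi$ has then caused a withdrawal, so $g_\Pi$ can be computed from the censored records of $Q$ and their levels. By nesting, $W_\tau$ can be run from the labelled list $Q$ until $U>Y_Q$. If that ever happens, $\mathcal A_\tau$ fails by (5). Otherwise $O$ is known.

We make independent attempts on the same data until one is accepted, and we return $\hat\theta=\hat\theta_\tau(O)$ for that attempt.

### 3.3 Result

**Theorem 1** *For every $\varepsilon\in(0,1]$ there is a constant $K$, depending only on $\varepsilon$, with the following property. Consider any problem satisfying $\mathbf A_{\rm frame}$, any $n\ge1$, any $N\ge(1+\varepsilon)n+K$ and any $\zeta>0$. There is a procedure $\hat\theta$ such that, for all $P\in\mathcal P$ and all $G\in\mathcal G$,*

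$$\mathbb E^N_{P,G}\,\ell(P,\hat\theta)\le\Bigl(1+\varepsilon+Ke^{-n\bar F_0/K}\Bigr)R_n(G)+\zeta.\tag{7}$$

**Comments**

1. The factor in (7) never exceeds $2+K$. Hence every polynomial rate attainable with known $G$ is attainable without it, on the whole half-line and however rough or heavy the censoring is. The class and the loss may depend on $n$, and $Z$ may have any dimension.

2. The bound is multiplicative, since $\zeta$ only reflects that the infimum in (6) may not be attained. It therefore applies to unbounded losses and to exponentially small risks. Letting $\varepsilon$ tend slowly to 0 shows that finite error exponents are preserved exactly.

3. If $\bar F_0$ is bounded below over $\mathcal P$ and $R_n(G)\sim c(G)n^{-\gamma}$, the same argument preserves the constant $c(G)$.

4. The independence of $C$ and $Z$ cannot be dropped. If $C\in\{0,a\}$ depends on a continuous covariate, we obtain the missing data model of Robins and Ritov (1997). There a mean is estimable at rate $n^{-1/2}$ when the selection probabilities are known and bounded below, but not uniformly consistently when they are unknown.

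5. The theorem describes what is statistically possible and does not provide a practical algorithm. The selection step is elementary, but $\hat\theta_\tau$ solves a minimax problem. The proof gives $K\le\exp(C_1\varepsilon^{-7})$ for a numerical constant $C_1$, whereas Sect. 5.2 only shows that $K$ must grow like $\ln(1/\varepsilon)$ at least.

## 4 Losses which depend on the censoring distribution

### 4.1 Assumption

Plancade's loss for the hazard rate is weighted by the survival function of $T$, so it depends on $G$. Let $a<\infty$ and $f_0>0$, and put $\mathcal G_0=\{G\in\mathcal G:G(\{a\})\ge f_0\}$. We write $\|G-G'\|_\infty$ for the Kolmogorov distance.

$\mathbf A_{\rm loss}$: We have $P(X>a)\ge f_0$ for all $P\in\mathcal P$. The losses $(\ell_G)_{G\in\mathcal G_0}$ satisfy $\ell_G\le e^{L\|G-G'\|_\infty}\ell_{G'}$ for all $G,G'\in\mathcal G_0$.

In this section $R_n(G)$ is defined by (2) with the loss $\ell_G$.

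### 4.2 Result

**Theorem 2** *Assume $\mathbf A_{\rm frame}$ and $\mathbf A_{\rm loss}$, and let $\varepsilon\in(0,1]$ and $\zeta>0$. If $n$ exceeds a number depending only on $(\varepsilon,f_0,L)$ and $N\ge(1+\varepsilon)n$, there is a procedure $\hat\theta$ such that*

$$\sup_{P\in\mathcal P}\mathbb E^N_{P,G}\,\ell_G(P,\hat\theta)\le(1+\varepsilon)R_n(G)+\zeta\qquad\text{for all }G\in\mathcal G_0 .$$

*Remark 1* Let $\lambda$ be the hazard rate of $X$ and $\bar F_T(x)=\mathbb P(T\ge x)$. The loss

$$\|\theta-\lambda\|^2_{\bar F_T}=\int_0^a(\theta-\lambda)^2(x)\,\bar F_T(x)\,dx$$

satisfies the inequality of $\mathbf A_{\rm loss}$ with $L=1/f_0$. So Theorem 2 applies to any class of hazard rates with $P(X>a)\ge f_0$, whether it is defined by smoothness, by shape or otherwise.

*Remark 2* Adaptation to the regularity of $\lambda$ is also covered. For linear spaces $S_m$ of dimensions $D_m\ge1$, divide the above loss by

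$$\inf_m\Bigl\{\inf_{\theta\in S_m}\|\theta-\lambda\|^2_{\bar F_T}+\frac{D_m}{n\bar F_0}\Bigr\}.$$

The ratio satisfies the same inequality with $L=2/f_0$. Then $R_n(G)$ is the best constant in the corresponding oracle inequality when $G$ is known, and Theorem 2 attains it up to a factor $1+\varepsilon$.

## 5 Examples

### 5.1 Tests between convex hypotheses

Let $\mathbb Q_{P,G}$ be the law of one record. For fixed $G$ it is an affine function of $P$. Convexity is lost when $G$ varies, so the usual theory of tests between convex sets does not apply to an unknown $G$. Theorem 1 restores its conclusion.

**Corollary 1** *Let $\mathcal P_0$ and $\mathcal P_1$ be disjoint convex classes whose union is dominated and satisfies $\mathbf A_{\rm frame}$. Let*

$$\alpha(G)=\sup_{P_0\in\mathcal P_0,\ P_1\in\mathcal P_1}\int\sqrt{d\mathbb Q_{P_0,G}\,d\mathbb Q_{P_1,G}}.$$

*With $N\ge(1+\varepsilon)n+K$ observations, there is a test whose two error probabilities are at most $(2+K)\alpha(G)^n+\zeta$ for every $G\in\mathcal G$.*

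Indeed, for the 0–1 loss, Theorem 5 gives $R_n(G)\le\alpha(G)^n$.

### 5.2 A problem in which knowing $G$ matters

**Theorem 3** *For every integer $H\ge2$ there is a problem without covariates, with $\mathcal P$ and $\Theta$ finite, which has the following property. Let $n\le N\le(1+2^{-H}/\ln H)\,n$. For every procedure $\hat\theta$ there is $G\in\mathcal G$ such that*

$$R_n(G)\le2\qquad\text{and}\qquad\sup_{P\in\mathcal P}\mathbb E^N_{P,G}\,\ell(P,\hat\theta)\ge\frac H{2e}.$$

With $N=n$, no universal factor is therefore possible, for any $n$. Taking $n$ large shows that the factor in (7) must be at least of order $\ln(1/\varepsilon)$ when $\bar F_0=0$. Both the additional observations and the exponential term in (7) are thus necessary.

## 6 Proof of Theorem 1

The theorem follows from three propositions, in which $n>b$ and $N=n_1+n_2$. Let $\beta_\tau(G)=\mathbb P(\mathcal B_\tau)$, and

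$$\kappa_\tau=\begin{cases}1-\eta&\text{if }\sigma=a,\\(1-\eta)(2b)^{-2b}&\text{if }\sigma<a.\end{cases}$$

**Proposition 6.1** *Almost surely, the conditional probability given the data that an attempt is accepted is at least $1-\eta$.*

**Proposition 6.2** *For a single attempt and every $(P,G)$,*

$$\mathbb E\bigl[\ell(P,\hat\theta_\tau(O))\,\mathbb 1_{\{\text{accepted}\}}\bigm|\tau\bigr]\le\beta_\tau(G)\rho_\tau+\zeta/2.$$

**Proposition 6.3** *For every model $\tau$ and every $G$, we have $\beta_\tau(G)\rho_\tau\le R_n(G)/\kappa_\tau$.*

### 6.1 Proof of Theorem 1

Given the data, $\hat\theta$ has the law of the result of one attempt conditioned on acceptance. Propositions 6.1, 6.2 and 6.3 give in turn

$$\begin{aligned}\mathbb E^N_{P,G}\,\ell(P,\hat\theta)&\le\frac{\mathbb E\bigl[\ell(P,\hat\theta_\tau(O))\mathbb 1_{\{\text{accepted}\}}\bigr]}{1-\eta}\le\frac{\mathbb E[\beta_\tau(G)\rho_\tau]}{1-\eta}+\zeta\\&\le\frac{1+(2b)^{2b}\,\mathbb P(\sigma<a)}{(1-\eta)^2}\,R_n(G)+\zeta .\end{aligned}$$

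We have $(1-\eta)^{-2}\le1+\varepsilon$. The event $\{\sigma<a\}$ means that $Y_S(a)\le k$, and $Y_S(a)$ is binomial with parameters $(n_1,\bar F_0)$. Hence

$$\mathbb P(\sigma<a)\le2^k\,\mathbb E\,2^{-Y_S(a)}\le2^ke^{-\eta n\bar F_0/2}.$$

This proves (7) for $n>b$, with $K=2^{k+1}(2b)^{2b}$. By (3), any $N\ge(1+\varepsilon)n$ is enough, since superfluous observations may be discarded.

If $n\le b$, apply this result with $n'=\lfloor b\rfloor+1$. This is possible because $K\ge2n'$, and it suffices because $R_{n'}(G)\le R_n(G)$. $\square$

### 6.2 Proof of Proposition 6.1

Fix the list $D$ of all the data. We apply Lemma 8.1 six times with $p=\eta/3$. Each time, the $w_i$ are distinct integers larger than $k$, so $\sum w_i^{-2}\le1/k$. The probability of failure is thus at most $48/(\eta^3k)\le\eta/6$ each time.

*The split.* Let $S'$ be $S$ or $Q$, so that $|S'|/N\ge\eta/2$. Go chronologically through the records of $D$ with $T_i<a$ and $Y_D(T_i)\ge k$. Put $w_i=Y_D(T_i-)$ and $u_i=Y_{S'}(T_i-)$, and let $B_i$ indicate that record $i$ belongs to $S'$. Given the past, $B_i$ is Bernoulli with parameter $u_i/w_i$.

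The product of Lemma 8.1 over all these records is $y_{S'}/y_D$. The product over the censored ones is $g_{S'}/g_D$. Stop both at the first record where $y_{S'}\approx_\eta y_D$ fails. Up to and including that record, $u_i\ge e^{-\eta}\eta w_i/2\ge pw_i$. Four applications of the lemma show that, with probability at least $1-4\eta/6$,

$$y_S\approx_{2\eta}y_Q\quad\text{and}\quad g_S\approx_{2\eta}g_Q\qquad\text{on }\{t:Y_D(t)\ge k\}.$$

This set contains $[0,\sigma]$, where $Y_S\ge k$. On $[0,\sigma]$, the products $y$ and $g$ differ from $y_S$ and $g_S$ by at most one factor, which lies in $[k/(k+1),1]$. Hence

$$y\approx_{3\eta}y_Q,\qquad g\approx_{3\eta}g_Q,\qquad w\le Y_Q\le e^{7\eta}w\qquad\text{on }[0,\sigma],\tag{8}$$

where the last relation uses (3). From now on, fix a split satisfying (8).

*The levels.* Go through the censored records of $Q$ at times $x\le\sigma$ with $x<a$. Put $w_i=Y_Q(x-)$ and $u_i=w(x)\ge w_i/2$, and let $B_i$ indicate that the level is at most $w(x)$. The product of Lemma 8.1 is $g_\Pi/g_Q$. So $g_\Pi\approx_\eta g_Q$ on $[0,\sigma]$ with probability at least $1-\eta/6$. Then $\mathcal B_\tau$ occurs, by (8).

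*The labels.* Suppose that $s_U\approx_\eta s_Q$ at some time $t\le\sigma$. By (8) and $s_Qg_Q=y_Q$, we have $h\approx_{7\eta}My$ at that time. In particular $h\ge k\ge1/\eta$, so (4) gives $U\approx_{8\eta}My$. Then (5) and (8) give $Y_Q/2\le U\le Y_Q$.

Go through the deaths of $Q$ at times $x\le\sigma$, and stop at the first one where $s_U\approx_\eta s_Q$ fails. Put $w_i=Y_Q(x-)$ and $u_i=U(x-)$, and let $B_i$ indicate that the dying unit is followed by $W_\tau$. Up to and including the stopping step, $w_i/2\le u_i\le w_i$, and $W_\tau$ follows the $u_i$ smallest of the $w_i$ unused labels. So $B_i$ is conditionally Bernoulli with parameter $u_i/w_i$, and the product of Lemma 8.1 is $s_U/s_Q$.

With probability at least $1-\eta/6$, we therefore have $s_U\approx_\eta s_Q$ on $[0,\sigma]$, and $\mathcal A_\tau$ occurs. The six probabilities of failure add up to at most $\eta$. $\square$

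### 6.3 Proof of Proposition 6.2

When we do not condition on the data, $S$ and $Q$ are independent samples. By Lemma 2.2, the model $\tau$, the i.i.d. sequence $(\xi'_i)$ and the process $\Pi$ are independent. Given $\tau$, the outcome $O$ and the event $\mathcal A_\tau$ depend on $(\xi'_i)$ and not on $\Pi$, while $\mathcal B_\tau$ depends only on $\Pi$. Acceptance implies $\mathcal A_\tau\cap\mathcal B_\tau$. So the conditional expectation is at most

$$\beta_\tau(G)\,\mathbb E_P\bigl[\ell(P,\hat\theta_\tau(O))\mathbb 1_{\mathcal A_\tau}\bigr]\le\beta_\tau(G)\,(\rho_\tau+\zeta/2).\qquad\square$$

### 6.4 Proof of Proposition 6.3

Fix $\tau$ and $G$ with $\beta_\tau(G)>0$. We turn any procedure $\tilde\theta$ for $n$ records into a procedure for the life test $W_\tau$. This transformation may use $G$.

Let $O$ be the outcome of $W_\tau$ under $P$, and relabel it. By Lemma 2.1, the result is the labelled outcome of $W_\tau$ on i.i.d. units $\xi''_1,\dots,\xi''_M$. Draw an independent process $\Pi$, and apply $W_G$ to $\xi''_1,\dots,\xi''_n$. Let $V(t)$ be the number of units that it follows, and let $O'$ be its outcome, put in random order. By Lemma 2.2, $O'$ consists of $n$ i.i.d. records under $(P,G)$. Define

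$$\mathcal E=\{V\le U\text{ on }[0,\sigma]\}\cap\{\sigma=a\text{ or }V(\sigma)=0\}.$$

By nesting, the labelled list $O$ and the process $\Pi$ determine whether $\mathcal E$ occurs. On $\mathcal E$ they also determine all the records of $O'$.

**Lemma 6.1** *Condition on $O$ and on the times of the points $(x,u)$ of $\Pi$ with $x\le\sigma$ and $u\le w(x)$. On $\mathcal A_\tau\cap\mathcal B_\tau$, the conditional probability of $\mathcal E$ is at least $\kappa_\tau$.*

Let $\pi(O)=\mathbb P(\mathcal B_\tau\cap\mathcal E\mid O)$. This is a probability over the relabelling and $\Pi$, so it does not depend on $P$. By Lemma 6.1, $\pi(O)\ge\kappa_\tau\beta_\tau(G)$ on $\mathcal A_\tau$.

On $\mathcal A_\tau$, define $\theta'(O)$ by drawing the labels and $\Pi$ conditionally on $\mathcal B_\tau\cap\mathcal E$ and returning $\tilde\theta(O')$. Elsewhere, define it arbitrarily. For every $P$,

$$\mathbb E_P\bigl[\ell(P,\theta'(O))\mathbb 1_{\mathcal A_\tau}\bigr]=\mathbb E\Bigl[\ell(P,\tilde\theta(O'))\,\frac{\mathbb 1_{\mathcal A_\tau\cap\mathcal B_\tau\cap\mathcal E}}{\pi(O)}\Bigr]\le\frac{\mathbb E^n_{P,G}\,\ell(P,\tilde\theta)}{\kappa_\tau\beta_\tau(G)}.$$

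Take the supremum over $P$ and then the infimum over $\tilde\theta$. $\square$

*Proof of Lemma 6.1* Let $z=n\,s_U\,g_\Pi=(n/M)\,h\,g_\Pi/g$. On $\mathcal B_\tau$ we have $e^{-11\eta}h\le z\le e^{-2\eta}h$. On $\mathcal A_\tau$ we have $U\ge24k$, so (4) gives $e^{-\eta}U\le h\le U$. Together with (5) and $e^{-29\eta}\ge1/2$, this yields

$$k\le w/2\le z\le e^{-2\eta}U\qquad\text{and}\qquad U\le w\qquad\text{on }[0,\sigma].\tag{9}$$

Call *steps* the death times of $O$ and the times on which we have conditioned. There are finitely many of them, since $g_\Pi(\sigma)>0$. Number them $1,\dots,I$ chronologically. For a step at time $x$, put $w_i=U(x-)$ if it is a death, and $w_i=w(x)$ otherwise. Let $z_i$ and $V_i$ be the values of $z$ and $V$ after step $i$, with $z_0=V_0=n$. Then

$$z_i=z_{i-1}(1-1/w_i)\qquad\text{and}\qquad w_i/2\le z_{i-1}\le e^{-2\eta}w_i.\tag{10}$$

In particular $w_i^{-2}\le z_i^{-1}-z_{i-1}^{-1}$, so $\sum_iw_i^{-2}\le1/k$.

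Under the conditioning, the label of each death is uniform among the unused labels, and the coordinate $u$ of each point is independent and uniform on $(0,w(x)]$. As long as $V\le U$, the points of $\Pi$ above $w$ have no effect. So $V$ moves only at steps, and it drops by one at step $i$ with conditional probability $V_{i-1}/w_i$. By (9), $V$ cannot exceed $U$ while $V\le e^\eta z$.

Apply Lemma 8.1 with $u_i=V_{i-1}$ and $p=1/3$, stopping when $V_i\approx_\eta z_i$ first fails. The product is $V_i/z_i$, so

$$\mathbb P\bigl(V_i\approx_\eta z_i\text{ for all }i\le I\bigr)\ge1-\frac{48}{\eta^2k}\ge1-\eta.\tag{11}$$

If $\sigma=a$, this event implies $\mathcal E$, and the proof is complete.

Now let $\sigma<a$. Then $z_I\le w(\sigma)\le2k/\eta$. By (10), each step lowers $z$ by at most $e^{-2\eta}$. Let $j$ be the first step with $z_j\le b$. Since $z_0=n>b$, we have $z_j>b-1=4k/\eta^2$, and so $z_I\le\eta z_j/2$. The number of remaining steps therefore satisfies

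$$I-j\ge e^{2\eta}(z_j-z_I)\ge e^{2\eta}(1-\eta/2)\,z_j\ge e^\eta z_j.$$

By (11), with probability at least $1-\eta$ we have $V_i\le e^\eta z_i$ for all $i\le j$. On this event, $V_j\le\min(I-j,2b)$. We now require $V$ to drop at each of the next $V_j$ steps. At each such step $V$ decreases by 1 and $e^\eta z$ decreases by less than 1, so the inequality $V\le e^\eta z$ persists. Each drop has conditional probability at least $1/w_i\ge1/(2b)$. After these drops $V=0$, and $\mathcal E$ occurs. Its conditional probability is thus at least $(1-\eta)(2b)^{-2b}$. $\square$

### 6.5 Comment about several samples

Suppose that we observe several independent samples, such as the arms of a trial, each with its own unknown censoring distribution. The class and the loss may involve all the lifetime distributions jointly. Let an attempt consist of independent attempts in all samples, and define (6) for the tuple of outcomes, restricted to the intersection of the events $\mathcal A_\tau$. By independence, the acceptance probability, $\beta_\tau(G)$ and $\pi(O)$ become products over the samples. So (7) holds with its factor replaced by the product of the factors of the individual samples.

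## 7 Proofs of Theorems 2 and 3

### 7.1 Proof of Theorem 2

Each distribution function in $\mathcal G_0$ is the sum of a continuous function on $[0,a]$ and a jump function with summable jumps on $\mathbb A$. So $\mathcal G_0$ has a dense sequence for $\|\cdot\|_\infty$.

From the first $\lceil\varepsilon n/3\rceil$ observations, compute the Kaplan–Meier estimator $\hat G$ of $G$ on $[0,a)$. To do so, remove ties as in Sect. 2.2 and read the result on the original time scale. Let $\tilde G$ be the first element of the dense sequence whose distance to $\hat G$ is within $1/n$ of the infimum. Then

$$\Delta:=\|\tilde G-G\|_\infty\le2\sup_{t<a}|\hat G([0,t])-G([0,t])|+1/n.$$

Apply Theorem 4 with the roles of $X$ and $C$ exchanged. Since $P(X>a)\ge f_0$, it shows that $\Delta\to0$ in probability, at a speed which depends only on $(\varepsilon,f_0)$. As $\Delta\le1$, we get $\mathbb E e^{2L\Delta}\to1$ uniformly.

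For large $n$, at least $(1+\varepsilon/3)n+K$ observations remain, where $K=K(\varepsilon/3)$. Apply to them the procedure of Theorem 1 for the loss $\ell_{\tilde G}$ and the tolerance $\zeta e^{-L}$. By $\mathbf A_{\rm loss}$, the oracle's risk under $G$ for this loss is at most $e^{L\Delta}R_n(G)$. Moreover $\ell_G\le e^{L\Delta}\ell_{\tilde G}$ and $\bar F_0\ge f_0^2$. Conditioning on $\tilde G$ gives

$$\mathbb E^N_{P,G}\,\ell_G(P,\hat\theta)\le\mathbb E\bigl[e^{2L\Delta}\bigr]\Bigl(1+\frac\varepsilon3+Ke^{-nf_0^2/K}\Bigr)R_n(G)+\zeta.$$

The factor of $R_n(G)$ is at most $1+\varepsilon$ for large $n$. $\square$

### 7.2 Proof of Theorem 3

*The problem.* Let $J=2^H$ and $a=2J$, and let $\mathbb A$ be the set of integers. View $\{1,\dots,2J-1\}$ as a binary tree in which $v$ has children $2v$ and $2v+1$. Its leaves are $J,\dots,2J-1$. For $v<J$ put $\pi_v=H^{v-J}$; these numbers sum to less than 1. The class $\mathcal P$ consists of the point masses $P_x$ at the nodes $x$. There are two kinds of decisions.

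- *Name a node.* The loss under $P_x$ is 0 if this node is $x$, and $\infty$ otherwise.
- *Charge a node $u$ with parent $v$.* The loss under $P_x$ is $\infty$ if $x\le v$. Otherwise it is
$$\frac1{\pi_v}\Bigl(\frac1H+\mathbb 1_{\{x\text{ lies in the subtree rooted at }u\}}\Bigr).$$

For a leaf $j$, define $G_j$ as follows. For $t<a$, $G_j([0,t])^n$ is the sum of $\pi_v$ over the strict ancestors $v\le t$ of $j$. The remaining mass is at $a$. The largest of $n$ censoring times thus equals each of the $H$ ancestors $v$ with probability $\pi_v$, and equals $a$ otherwise.

*The oracle.* If a death is observed, the oracle names its time. Otherwise the largest censoring time is an ancestor $v<x$ of $j$, and the oracle charges the child of $v$ which is off the path to $j$. The subtrees of these children are disjoint. Hence $R_n(G_j)\le H\cdot H^{-1}+1=2$.

*An arbitrary procedure.* We may assume that $\hat\theta$ has finite risk under every pair $(P_x,G_j)$. Fix $v<J$. Let $\mu_v$ be the law of the $N$ records, restricted to the event $\{\max_iC_i=v\}$. This measure is the same under all pairs $(P_x,G_j)$ such that $x>v$ and $j$ descends from $v$. Indeed, no death is then observed, and these $G_j$ agree on $[0,v]$. By superadditivity of $t\mapsto t^{N/n}$, its mass is at least

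$$\pi_v^{N/n}\ge\pi_vH^{-J(N/n-1)}\ge\pi_v/e.$$

The risks at $x=v+1$ and $x=v+2$ are finite. So, $\mu_v$-almost surely, $\hat\theta$ charges a node whose parent $v'$ satisfies $v'\le v$. Average the loss of such a decision under $P_j$ over the leaves $j$ descending from $v$. If $v'<v$, the average is at least $1/(H\pi_{v'})\ge1/\pi_v$. If $v'=v$, half of these leaves lie in the charged subtree, so the average is at least $1/(2\pi_v)$.

Now draw the leaf $j$ uniformly. Each of the $H$ generations of ancestors contributes at least $1/(2e)$ to the mean risk under $(P_j,G_j)$. Hence some leaf has risk at least $H/(2e)$. $\square$

## 8 Appendix

*Proof of Lemma 2.1* The relabelling can be generated as follows. Give the units provisional labels by an independent uniform permutation. Whenever a unit is withdrawn, exchange its provisional label with the largest one held by a followed unit. Simultaneous withdrawals are treated one at a time, in the order of the list.

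Condition on the units, on $\omega$ and on the order of the list. At each stage, the labels of the followed units form a uniform bijection onto the unused labels. Indeed, this property is preserved when the label of a death is revealed. It is also preserved by an exchange, since each new bijection comes from the same number of old ones. So deaths receive uniform unused labels and withdrawals receive the largest one, as required.

Now condition instead on $\omega$, on the initial permutation, and on the independent randomness which orders simultaneous records. Initially, the units listed by provisional label are i.i.d. with law $P$. Let $t$ be one of the finitely many times at which the rule acts. Let $\mathcal H_t$ be generated by the original labels and the values of all units with $X\le t$. The provisional labellings just before and just after $t$ are $\mathcal H_t$-measurable, and they differ by a permutation of units with $X>t$. Given $\mathcal H_t$, these units are i.i.d. Hence the law of the relabelled sequence does not change at $t$.

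The final conditional law is therefore i.i.d. with marginal $P$, whatever the value of $\omega$. The last assertion follows by induction over the times of action: the observed death times, and hence the numbers withdrawn, are those of the original rule, and each withdrawn unit holds the largest label. $\square$

*Proof of Lemma 2.2* Consider the rule which, at a point $(t,u)$ of $\Pi$, withdraws the $\lceil u\rceil$-th followed unit if there is one, and which withdraws everybody at $a$. Its ordered version is $W_G$.

Condition on the units. Between two successive departures, each followed unit is exposed to its own strip of $\Pi$, of height one. By the strong Markov property of $\Pi$, followed units are thus withdrawn independently, with cumulative hazard $\Gamma$. So the labelled outcome is an i.i.d. sample under $(P,G)$.

Given the list, the original labels are uniformly distributed, by exchangeability. The ranks $\lceil u\rceil$ of the withdrawn units are therefore independent and uniform on $\{1,\dots,Y_S(T-)\}$. The differences $\lceil u\rceil-u$ are uniform and independent of everything else. So the coordinates $u$ have the law of the levels. It remains to apply Lemma 2.1 with $\omega=\Pi$. $\square$

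**Lemma 8.1** *Let $w_1,\dots,w_I\ge2$ and $\mathcal J\subset\{1,\dots,I\}$ be deterministic, and let $p,\eta\in(0,1]$. For a filtration $(\mathcal F_i)$, let $B_i\in\{0,1\}$ be adapted, $u_i$ predictable and $\nu\le I$ a stopping time. Suppose that on $\{i\le\nu\}$,*

$$\max(1,pw_i)\le u_i\le w_i\qquad\text{and}\qquad\mathbb P(B_i=1\mid\mathcal F_{i-1})=u_i/w_i .$$

*Then the products $L_i=\prod_{j\le i,\ j\in\mathcal J}\dfrac{1-B_j/u_j}{1-1/w_j}$ satisfy*

$$\mathbb P\Bigl(\max_{i\le\nu}|\ln L_i|>\eta\Bigr)\le\frac{16}{p\eta^2}\sum_{i=1}^Iw_i^{-2}.$$

*Proof of Lemma 8.1* On $\{i\le\nu\}$, the factor of index $i$ has conditional mean 1 and conditional variance

$$\frac{1-u_i/w_i}{u_iw_i(1-1/w_i)^2}\le\frac2{pw_i^2}.$$

Let $v=(2/p)\sum_iw_i^{-2}$. We may assume $v\le1$, since the bound is trivial otherwise. Then $L_{i\wedge\nu}$ is a martingale, and $\mathbb E(L_\nu-1)^2\le e^v-1\le2v$. If $|\ln L_i|>\eta$, then $|L_i-1|>\eta/2$. Doob's maximal inequality gives the bound $8v/\eta^2$. $\square$

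The next inequality is Theorem 1 of Bitouzé et al. (1999).

**Theorem 4** *Let $\hat F_n$ be the Kaplan–Meier estimator of a distribution function $F$, based on $n$ observations censored by independent times with distribution function $F_C$. There is a numerical constant $C_2$ such that, for all $x>0$,*

$$\mathbb P\bigl(\sqrt n\,\|(1-F_C)(\hat F_n-F)\|_\infty>x\bigr)\le2.5\,e^{-2x^2+C_2x}.$$

The last result is due to Le Cam (1973); see also Le Cam (1986, Sect. 16.4).

**Theorem 5** *Let $\mathcal Q_0$ and $\mathcal Q_1$ be convex sets of probability measures, dominated by a common $\sigma$-finite measure. The minimax error probability for testing $\mathcal Q_0$ against $\mathcal Q_1$ from $n$ i.i.d. observations is at most*

$$\Bigl(\sup_{Q_0\in\mathcal Q_0,\ Q_1\in\mathcal Q_1}\int\sqrt{dQ_0\,dQ_1}\Bigr)^n.$$
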